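\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{The pointwise regularity of some infinitely divisible exponential dispersion models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $\ell>0$ and consider the exponential dispersion model (EDM) generated by the infinitely divisible law on $[0,\infty)$ with no drift and L\'{e}vy measure $\sum_{n\geq1}n^{-1}\delta_{n^{-1/\ell}}$. For $\ell=1$ this is the discrete example of Bar-Lev and Letac. Their Pareto limit theorem reflects the fact that the distribution function with dispersion parameter $t$ has H\"{o}lder exponent $\ell t$ at the origin. We ask what happens at the other points. We prove that for every $t>0$ and every $x\geq0$ the pointwise H\"{o}lder exponent is $\ell t+h(x)$, where $h:[0,\infty)\rightarrow[0,1]$ depends neither on $t$ nor on the natural parameter. For $0\leq\beta\leq1$ the set $\{h=\beta\}$ has Hausdorff dimension $\beta$ in every open subinterval of $(0,\infty)$. This gives the complete multifractal spectrum of every distribution function of the model and, when $\ell t\geq1$, of its density. Some examples are worked out.
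\end{abstract}

\section{Introduction}

Let $\nu$ be an unbounded measure on $(0,\infty)$ with $\int\min(1,y)\nu(dy)<\infty$. For $t>0$ let $Y_t$ be a positive infinitely divisible r.v. with no drift and L\'{e}vy measure $t\nu$, and let $F_t$ be its distribution function. These laws and their exponential tilts form an exponential dispersion model (EDM). Bar-Lev and Letac (2010) proved that if $\nu((y,\infty))\sim-\ell\log y$ at zero, then $Y_t^{-t}$ converges in law, as $t\rightarrow0$, to the Pareto law of index $\ell$. Bar-Lev, L\"{o}pker and Stadje (2012, Theorem 3.1) proved the converse, and showed that both properties are equivalent to
\begin{equation*}
F_t(y)=y^{\ell t+o(1)}\qquad\text{as }y\downarrow0.
\end{equation*}
(For functional versions of the limit theorem see Kella and L\"{o}pker, 2013, and Maller and Schindler, 2019.) The Pareto index is thus the rate at which the regularity of $F_t$ at the origin grows with $t$.

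One may then ask whether $\ell$ can be seen at any other point. In the gamma and Bessel examples of Bar-Lev and Letac the densities are analytic on $(0,\infty)$, so that only the origin is singular. Their remaining example is the case $\ell=1$ of
\begin{equation}
\nu=\sum_{n=1}^{\infty}\frac1n\,\delta_{n^{-1/\ell}},\qquad Y_t=\sum_{n=1}^{\infty}\frac{X_n}{n^{1/\ell}},  \label{model}
\end{equation}
where the $X_n$ are independent Poisson r.v.'s with means $t/n$. We show that in this model $\ell$ is seen at \emph{every} point. For all $x\geq0$ and all $t>0$, the pointwise H\"{o}lder exponent of $F_t$ at $x$ is
\begin{equation*}
\ell t+h(x),\qquad\text{where}\quad h(x)=\lim_{s\rightarrow0}\ \liminf_{r\rightarrow0}\frac{\log\Pr(|Y_s-x|\leq r)}{\log r}\in[0,1].
\end{equation*}
A single function, read off from the small dispersion limit, therefore gives the exponents of the whole EDM. We also show that $\{h=\beta\}$ has Hausdorff dimension $\beta$, so that each $F_t$ is multifractal with a linear spectrum on $[\ell t,\ell t+1]$.

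The closest earlier work is that of Peled, Peres, Pitman and Tanaka (2015), who studied the series in (\ref{model}) with Bernoulli coefficients of mean $1/n$. They proved that its law is absolutely continuous, that its Fourier transform is $O(|\xi|^{-\ell+\varepsilon})$, and that its density is $C^k$ if $\ell>k+1$ and unbounded on every interval of the support if $\ell<1$. Their results do not determine the exponents at general points, or a spectrum. We borrow from them the use of van der Corput's method and a lower bound at finite sums. Smoothness growing linearly with $t$ is classical for selfdecomposable laws (Sato and Yamazato, 1978). Linear spectra produced by a dense set of jumps go back to Jaffard (1997, 1999), whose result on L\'{e}vy processes concerns their paths and not their marginal laws. Here the singularities lie at sums of arbitrarily many terms $n^{-1/\ell}$, and we have no precise information on how these sums cluster. We avoid the need for it by showing that, on a wide band of frequencies, a fractional derivative of the law of $Y_t$ agrees with a \emph{positive} measure up to a negligible error. This measure can be compared in both directions with the law of $Y_s$ for small $s$.

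Section 2 contains the notation, four lemmas, and the main result with its proof. Examples are given in Section 3.

\section{Preliminaries and the main result}

From now on $\ell>0$ is fixed, $a=1/\ell$, and $\nu$ is given by (\ref{model}). Let $\mu_t$ be the law of $Y_t$. Since $\nu$ has bounded support, $L(\theta)=\int e^{-\theta y}\mu_1(dy)$ is finite for all real $\theta$. The EDM consists of the laws
\begin{equation*}
L(\theta)^{-t}e^{-\theta y}\mu_t(dy),\qquad\theta\in\mathbb{R},\ t>0,
\end{equation*}
whose distribution functions we denote by $F_{\theta,t}$. Thus $F_t=F_{0,t}$.

For a locally bounded function $g$ on $\mathbb{R}$, the \emph{pointwise H\"{o}lder exponent} $\alpha(g,x)$ is the supremum of the $\alpha\geq0$ for which there is a polynomial $\Pi$ with $g(y)-\Pi(y)=O(|y-x|^{\alpha})$ near $x$. Write $B(x,r)=[x-r,x+r]$ and put, for $x\geq0$,
\begin{equation}
d_s(x)=\liminf_{r\rightarrow0}\frac{\log\mu_s(B(x,r))}{\log r},\qquad h(x)=\limsup_{s\rightarrow0}d_s(x).  \label{defh}
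\end{equation}
Let $S$ be the set of finite sums $n_1^{-a}+\cdots+n_k^{-a}$, $k\geq0$, with repetitions allowed. It is countable and dense in $[0,\infty)$. Hausdorff dimension and measure are denoted by $\dim$ and $\mathcal{H}^{\beta}$.

For a finite signed measure $m$ we write $|m|$ for its variation, $\|m\|=|m|(\mathbb{R})$, $\hat m(\xi)=\int e^{i\xi y}m(dy)$, and
\begin{equation*}
\exp(m)=\sum_{k\geq0}\frac{m^{\ast k}}{k!},\qquad E_K(m)=\sum_{k=0}^{K}\frac{m^{\ast k}}{k!}.
\end{equation*}
We use $E_K$ for complex numbers $w$ as well, and note that
\begin{equation}
|e^w-E_K(w)|\leq\sum_{k>K}(e|w|/K)^k.  \label{trunc}
\end{equation}
The positive constants $c,C$ may change from line to line. They may depend on $\ell$ and on the parameters held fixed (such as $t,s,x,A,M,\varepsilon$), but not on the scales $P,r,\zeta$ or on the frequency $\xi$.

Let $\gamma_p$ be the gamma law with shape $p$ and scale $1$, with $\gamma_0=\delta_0$. Let $\lambda(dy)=\ell e^{-y}y^{-1}dy$ on $(0,\infty)$, so that $\gamma_{\ell t}$ has L\'{e}vy measure $t\lambda$. Fix a smooth nonincreasing function $\omega$ on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $v(y)=\omega(y)-\omega(2y)$ is supported in $[1/2,2]$. For $P\geq2$ put
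\begin{equation*}
\nu_P(dy)=(1-\omega(Py))\nu(dy),\quad\lambda_P(dy)=(1-\omega(Py))\lambda(dy),\quad\eta_P=\nu_P-\lambda_P.
\end{equation*}
The measures $\nu_P$ and $\lambda_P$ increase with $P$, and each has mass $\ell\log P+O(1)$. The first moments of $\nu-\nu_P$ and $\lambda-\lambda_P$ are $O(1/P)$. If $\mu_s^P$ denotes the law with no drift and L\'{e}vy measure $s(\nu-\nu_P)$, then
\begin{equation}
\mu_s=e^{-s\|\nu_P\|}\exp(s\nu_P)\ast\mu_s^P.  \label{factor}
\end{equation}

Our first lemma uses the greedy expansion, which for $a=1$ is that of Fibonacci and Sylvester. Given $x>0$ outside $S$, put $x_0=0$, let $n_k$ be the least positive integer with $n_k^{-a}\leq x-x_{k-1}$, and put $x_k=x_{k-1}+n_k^{-a}$. The sequence $(n_k)$ is nondecreasing, and it tends to infinity since $\sum n_k^{-a}\leq x$. Write $R(n)=a(2/n)^{1+a}$.

\begin{lemma}
\label{greedy}Fix $s>0$.

(i) If $y=n_1^{-a}+\cdots+n_k^{-a}$ is any finite sum and $0<r\leq\min(1,n_1^{-a},\ldots,n_k^{-a})$, then
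\begin{equation*}
\mu_s([y,y+r])\geq c\,r^{\ell s}\frac{s^k}{k!\,n_1\cdots n_k},
\end{equation*}
where $c$ depends only on $\ell$ and $s$.

(ii) In the greedy expansion, $0<x-x_k\leq R(n_k)$ whenever $n_k\geq2$. As $n_k\rightarrow\infty$, uniformly for bounded $x$,
\begin{equation*}
k=O(\log\log n_k)\qquad\text{and}\qquad\frac{s^k}{k!\,n_1\cdots n_k}\geq R(n_k)^{1+o(1)}.
\end{equation*}

(iii) We have $d_s\leq1+\ell s$ and $0\leq h\leq1$ on $[0,\infty)$, and $h=0$ on $S$.
\end{lemma}

\begin{proof}
(i) Take $P=D/r$, where the constant $D\geq2$ is so large that $\mu_s^P([0,r])\geq1/2$ by Markov's inequality. Since $n_j^{-a}\geq2/P$, we have $\nu_P^{\ast k}(\{y\})\geq1/(n_1\cdots n_k)$. Now apply (\ref{factor}).

(ii) By the minimality of $n_k$, we have $x-x_k<(n_k-1)^{-a}-n_k^{-a}\leq R(n_k)$. Since $n_{j+1}^{-a}\leq x-x_j$, it follows that
\begin{equation}
\log n_{j+1}\geq(1+\ell)\log n_j-C,  \label{growth}
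\end{equation}
and this is trivially true also when $n_j=1$. Hence there is $n_{\ast}\geq2$ such that $n_{j+1}\geq n_j^{1+\ell/2}$ once $n_j\geq n_{\ast}$. At most $xn_{\ast}^a$ of the $n_j$ are smaller than $n_{\ast}$, so $k=O(\log\log n_k)$. Summing (\ref{growth}) over $j<k$ gives $\ell\sum_{j<k}\log n_j\leq\log n_k+Ck$. Thus $n_1\cdots n_k\leq C^kn_k^{1+a}$. Finally $C^kk!\,s^{-k}=n_k^{o(1)}$.

(iii) On $S$, part (i) gives $d_s\leq\ell s$. For $x\notin S$, parts (i) and (ii) with $y=x_k$ and $r=R(n_k)$ give $\mu_s(B(x,r))\geq r^{1+\ell s+o(1)}$.
\end{proof}

We next need van der Corput's estimate (Graham and Kolesnik, 1991, Theorem 2.9; see also Peled et al., 2015, Theorem 3.3). Let $q\geq0$ be an integer and let $f$ be a smooth real function on an interval $I\subset(N,2N]$, with $|f^{(j)}|\asymp zN^{-j}$ for $1\leq j\leq q+2$. Then
\begin{equation}
\Big|\sum_{n\in I}e^{2\pi if(n)}\Big|\leq CN\left((zN^{-q-2})^{1/(2^{q+2}-2)}+z^{-1}\right),  \label{vdc}
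\end{equation}
where $C$ depends only on $q$ and on the constants implied by $\asymp$.

\begin{lemma}
\label{fourier}Fix $A\geq1$, $M>0$ and $t>0$.

(i) For $|\xi|\leq P^A$ we have $|\hat\eta_{2P}(\xi)-\hat\eta_P(\xi)|\leq CP^{-c}$.

(ii) As $P\rightarrow\infty$, we have $\sup_{|\xi|\leq P^A}|\hat\eta_P(\xi)|=o(\log P)$.

(iii) Uniformly for $P^{1+\ell/4}\leq|\xi|\leq P^{1+3\ell/4}$, we have $\hat\nu_P(\xi)=o(\log P)$ and
\begin{equation*}
e^{t\hat\nu_P(\xi)}=D_{\pm}|\xi|^{\ell t}\hat\mu_t(\xi)+O(P^{-M}).
\end{equation*}
Here $\pm$ is the sign of $\xi$, and the numbers $D_{\pm}=D_{\pm}(P)$ are bounded.
\end{lemma}

\begin{proof}
Put $N=P^{\ell}$ and $z=|\xi|/P$.

(i) Let $g(u)=u^{-1}v(Pu^{-a})e^{i\xi u^{-a}}$, which is supported in $[2^{-\ell}N,2^{\ell}N]$. We have $\int g=\ell\int v(Py)e^{i\xi y}y^{-1}dy$, and therefore
\begin{equation*}
\hat\eta_{2P}(\xi)-\hat\eta_P(\xi)=\sum_ng(n)-\int g+O(1/P).
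\end{equation*}
If $z\leq N^{1/2}$, the sum and the integral differ by at most $\int|g'|\leq C(1+z)/N\leq CN^{-1/2}$. If $z>N^{1/2}$, an integration by parts gives $|\int g|\leq C/z$. For the sum, choose $q$ with $\ell(q+1)\geq A$, so that $zN^{-q-2}\leq1/N$. Apply (\ref{vdc}) to $f(u)=\xi u^{-a}/2\pi$ on a bounded number of dyadic ranges. The amplitude $u^{-1}v(Pu^{-a})$ has total variation $O(1/N)$, so partial summation gives $\sum g(n)=O(N^{-c})$.

(ii) Given $0<\varepsilon<1$, choose $Q=2^{-j}P$ in $[P^{\varepsilon},2P^{\varepsilon})$. Then $\|\eta_Q\|\leq2\ell\varepsilon\log P+O(1)$. Part (i), with $A/\varepsilon$ in place of $A$, applied at $Q,2Q,\ldots,P/2$, gives $\hat\eta_P(\xi)-\hat\eta_Q(\xi)=O(1)$.

(iii) Now $N^{1/4}\leq z\leq N^{3/4}$. The density of $\lambda_P$ has total variation $O(P)$, so $\hat\lambda_P(\xi)=O(1/z)$ and the first claim follows from (ii). For the second, let
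\begin{equation*}
g(u)=u^{-1}\omega(Pu^{-a})(e^{i\xi u^{-a}}-1),
\end{equation*}
so that $\hat\mu_t(\xi)$ is the exponential of $t\left(\hat\nu_P(\xi)-\|\nu_P\|+\sum_ng(n)\right)$. The function $g$ is integrable, vanishes for $u\leq2^{-\ell}N$, and satisfies $|g^{(k)}(u)|\leq C_kz^ku^{-k-1}$. By the Euler--Maclaurin formula, for every $k\geq1$,
\begin{equation*}
\Big|\sum_ng(n)-\int g\Big|\leq C_k\int|g^{(k)}|\leq C_k(z/N)^k\leq C_kN^{-k/4}.
\end{equation*}
Moreover $\int g=\ell J(\xi/P)$, where $J(w)=\int_0^{\infty}\omega(y)(e^{iwy}-1)y^{-1}dy$. Since
\begin{equation*}
J'(w)=-\frac1w-\frac1w\int_0^{\infty}\omega'(y)e^{iwy}dy=-\frac1w+O(|w|^{-k-1}),
\end{equation*}
there are constants $J_{\pm}$ such that $J(w)=J_{\pm}-\log|w|+O(|w|^{-k})$ as $w\rightarrow\pm\infty$. Taking $k$ large, we obtain the claim with $D_{\pm}=e^{t(\|\nu_P\|-\ell\log P-\ell J_{\pm})}$.
\end{proof}

By (\ref{trunc}), the bounds $o(\log P)$ in Lemma \ref{fourier} allow us to cut the exponential series after $b\log P$ terms, with $b>0$ as small as we like. A series cut so early is almost insensitive to the value of $t$. The next lemma uses this to bound it in terms of $h$. Put
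\begin{equation*}
W_r(y)=\min(1,r/|y|),
\end{equation*}
and note that $W_r(y)\leq2W_r(y+u)$ for $|u|\leq r$.

\begin{lemma}
\label{dom}Fix $t>0$, $x\geq0$, $A\geq2$ and $\varepsilon>0$. There is $b>0$ such that, with $K=\lfloor b\log(1/r)\rfloor$, for all small $r$ and all $2\leq P\leq r^{-A}$,
\begin{equation*}
\int W_r(y-x)\,E_K(t\nu_P+t\lambda_P)(dy)\leq Cr^{h(x)-\varepsilon}.
\end{equation*}
\end{lemma}

\begin{proof}
By monotonicity we may take $P=r^{-A}$. Let $\beta=h(x)-\varepsilon/3$, so that $\beta<1$. Choose $0<s<t$ with $2\ell sA\leq\varepsilon/3$ and $d_s(x)>\beta$, and then choose $b$ with $b\log(t/s)\leq\varepsilon/3$. If $\pi$ is the compound Poisson law with L\'{e}vy measure $s(\nu_P+\lambda_P)$, then
\begin{equation*}
E_K(t\nu_P+t\lambda_P)\leq(t/s)^K\exp(s\nu_P+s\lambda_P)\leq Cr^{-2\varepsilon/3}\pi.
\end{equation*}
We have $\mu_s\ast\gamma_{\ell s}=\pi\ast\pi'$, where $\pi'$ is a law on $[0,\infty)$ with mean $O(r^2)$. Hence $\pi'([0,r])\geq1/2$ for small $r$, and
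\begin{equation*}
\int W_r(y-x)\pi(dy)\leq4\int W_r(y-x)(\mu_s\ast\gamma_{\ell s})(dy).
\end{equation*}
It remains to show that the last integral is $O(r^{\beta})$.

If a probability $m$ satisfies $m(B(x,r))=O(r^{\beta})$ for $0<r\leq1$, then $\int W_r(y-x)m(dy)=O(r^{\beta})$. This follows by summing over dyadic annuli, because $\beta<1$. The hypothesis holds for $m=\mu_s$, since $d_s(x)>\beta$. The density of $\gamma_{\ell s}$ at $y$ is at most $C/y$, so $\gamma_{\ell s}(B(y,r))\leq CW_r(y)$. Consequently
\begin{equation*}
(\mu_s\ast\gamma_{\ell s})(B(x,r))\leq C\int W_r(y-x)\mu_s(dy)=O(r^{\beta}).
\end{equation*}
The hypothesis therefore holds for $m=\mu_s\ast\gamma_{\ell s}$ too, which ends the proof.
\end{proof}

The last lemma divides $\mu_t$ by the gamma law having the same Pareto limit.

\begin{lemma}
\label{psi}For each $t>0$ there are a constant $c_t>0$ and a bounded right-continuous function $\Psi$ on $\mathbb{R}$, depending on $t$, such that $F_t=c_t\,\gamma_{\ell t}\ast\Psi$. For every $x\geq0$ and $\varepsilon>0$,
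\begin{equation}
\sup_{y\in B(x,r)}|\Psi(y)-\Psi(x)|=O(r^{h(x)-\varepsilon})\qquad\text{as }r\rightarrow0.  \label{osc}
\end{equation}
\end{lemma}

\begin{proof}
We use two smoothing inequalities of Esseen's type. Let $\phi$ be a smooth probability density supported in $[-1,1]$, and let $\phi_{\zeta}(y)=\zeta^{-1}\phi(y/\zeta)$ for $0<\zeta\leq1/2$. Let $m$ be a finite signed measure and $\Phi(y)=m((-\infty,y])$. If $m(dy)\geq-V\,dy$ with $V\geq0$, then $\Phi(y)+Vy$ is nondecreasing, whence
\begin{equation}
(\Phi\ast\phi_{\zeta})(y-\zeta)-2V\zeta\leq\Phi(y)\leq(\Phi\ast\phi_{\zeta})(y+\zeta)+2V\zeta.  \label{S1}
\end{equation}
Also, for any $m$ and any interval $I$ of length at most $1/\zeta$,
\begin{equation}
|(m\ast\phi_{\zeta})(I)|\leq C\log(1/\zeta)\sup_{|\xi|\leq\zeta^{-2}}|\hat m(\xi)|+C\zeta\|m\|.  \label{S2}
\end{equation}
This follows by Fourier inversion, since the transform of $\mathbf{1}_I$ is bounded by $\min(1/\zeta,2/|\xi|)$ and that of $\phi_{\zeta}$ by $\min(1,C/(\zeta|\xi|))$.

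Let $\rho_P=\exp(t\eta_P)$ and $\Psi_P(y)=\rho_P((-\infty,y])$. Put $H=1+2\ell t$ and $\zeta=P^{-H-1}$. In the decomposition
\begin{equation*}
\rho_P=\exp(t\nu_P)+\exp(t\nu_P)\ast\left(\exp(-t\lambda_P)-\delta_0\right),
\end{equation*}
the first term is positive and increases with $P$. The second has a density bounded by $CP^H$, because the density of $\lambda_P$ is at most $\ell P$. Thus (\ref{S1}) applies to $\rho_P$ and to $\rho_{2P}-\rho_P$, with $V\zeta=O(1/P)$. Since $|\rho_P|\leq\exp(t\nu_P+t\lambda_P)$, the mass and the first moment of $|\rho_P|$ are $O(P^H)$.

Take $m=\rho_{2P}-\rho_P$, which is carried by $[0,\infty)$. By parts (i) and (ii) of Lemma \ref{fourier},
\begin{equation*}
|\hat m(\xi)|=\big|e^{t\hat\eta_P(\xi)}\big|\,\big|e^{t(\hat\eta_{2P}(\xi)-\hat\eta_P(\xi))}-1\big|\leq P^{-c+o(1)}\qquad\text{for }|\xi|\leq\zeta^{-2}.
\end{equation*}
Hence (\ref{S1}) and (\ref{S2}) give $|\Psi_{2P}(y)-\Psi_P(y)|\leq CP^{-c}$ for $y\leq1/(2\zeta)$, with a new $c\in(0,1]$. This extends to all $y$, since $|m|((1/(2\zeta),\infty))=O(1/P)$ by Markov's inequality. So, as $P$ runs through the powers of $2$, $\Psi_P$ converges uniformly to a bounded right-continuous function $\Psi$, and
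\begin{equation}
\sup_y|\Psi(y)-\Psi_P(y)|\leq CP^{-c}.  \label{rate}
\end{equation}
Along the same sequence $e^{-t\hat\eta_P(0)}$ has a limit $c_t>0$, by Lemma \ref{fourier}(i). Now $e^{-t\hat\eta_P(0)}\gamma_{\ell t}\ast\rho_P$ is the law with no drift and L\'{e}vy measure $t(\nu_P+\lambda-\lambda_P)$, which converges weakly to $\mu_t$. As $\gamma_{\ell t}\ast\Psi$ is continuous, $F_t=c_t\gamma_{\ell t}\ast\Psi$ everywhere.

To prove (\ref{osc}), choose $A\geq2$ with $c(A-1)\geq1$, and let $P$ be a power of $2$ in $[r^{1-A},r^{-A}]$. Then $\zeta\leq1/P\leq r$, and the error in (\ref{rate}) is $O(r)$. Take $K$ as in Lemma \ref{dom} and put $\tau=E_K(t\eta_P)$. By (\ref{trunc}) and Lemma \ref{fourier}(ii), $\hat\rho_P(\xi)-\hat\tau(\xi)=O(r^2)$ for $|\xi|\leq\zeta^{-2}$. Also $\|\rho_P-\tau\|=O(P^H)$. Therefore (\ref{S2}) gives, for every interval $I\subset B(x,2r)$,
\begin{equation*}
|(\rho_P\ast\phi_{\zeta})(I)|\leq|\tau|(B(x,3r))+Cr.
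\end{equation*}
By (\ref{S1}), a bound of the same form holds for $\Psi_P(y)-\Psi_P(y')$ whenever $y,y'\in B(x,r)$. Since $|\tau|\leq E_K(t\nu_P+t\lambda_P)$ and $h(x)\leq1$, Lemma \ref{dom} yields (\ref{osc}).
\end{proof}

Finally we recall two facts on Hausdorff measures. The first is that
\begin{equation}
\dim\{x:d_s(x)\leq\beta\}\leq\beta\qquad(\beta\geq0),  \label{frost}
\end{equation}
as is true for the lower local dimension of any finite measure (Falconer, 1997, Proposition 10.1). The second is the mass transference principle of Beresnevich and Velani (2006, Theorem 2). Let $U$ be a nonempty bounded open interval, let $R_i\rightarrow0$, and let $0<\beta\leq1$. If almost every point of $U$ lies in infinitely many of the intervals $B(y_i,R_i)$, then the points of $U$ lying in infinitely many $B(y_i,R_i^{1/\beta})$ form a set of positive $\mathcal{H}^{\beta}$ measure. (Their theorem is stated on the whole line. The local form follows by adding intervals disjoint from $U$.) We can now state the main result.

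\begin{proposition}
\label{main}Let $\ell>0$, let $\nu$ be given by (\ref{model}), and define $h$ by (\ref{defh}).

(a) For all $\theta\in\mathbb{R}$, $t>0$ and $x\geq0$,
\begin{equation*}
\alpha(F_{\theta,t},x)=\ell t+h(x).
\end{equation*}
If $\ell t\geq1$, then $F_{\theta,t}$ has a locally bounded right-continuous density, whose exponent at $x$ is $\ell t-1+h(x)$.

(b) We have $\min(d_t(x),1)=\min(\ell t+h(x),1)$, and $h(x)=\lim_{s\rightarrow0}d_s(x)$.

(c) The function $h$ takes its values in $[0,1]$, vanishes on $S$, and equals $1$ almost everywhere. For every $\beta\in[0,1]$ and every nonempty open interval $U\subset(0,\infty)$, the set $\{x\in U:h(x)=\beta\}$ is nonempty and has dimension $\beta$. Consequently
\begin{equation*}
\dim\{x\in U:\alpha(F_{\theta,t},x)=\alpha\}=\alpha-\ell t\qquad\text{for }\ell t\leq\alpha\leq\ell t+1,
\end{equation*}
and no other exponent occurs on $[0,\infty)$.
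\end{proposition}

\begin{proof}
We begin with (a) for $\theta=0$. Fix $t$ and $x$, and write $h=h(x)$.\smallskip

\emph{Step 1: the lower bound.} We recall why convolution with $\gamma_p$ gains $p$ orders of pointwise regularity. Let $g$ be bounded and measurable, with $|g(y)-g(x)|\leq C|y-x|^{\beta}$ for all $y$, where $0\leq\beta<1$. We claim that
\begin{equation}
\alpha(\gamma_p\ast g,x)\geq p+\beta\qquad(p\geq0).  \label{frac}
\end{equation}
We may assume that $p>0$ and $g(x)=0$. Split the density of $\gamma_p$ by the partition of unity $1-\omega(y),v(y),v(2y),\ldots$, and let $g_0,g_1,\ldots$ be the convolutions of the pieces with $g$. Take $0<p'<p$ such that $p'+\beta$ is not an integer. Then
\begin{equation*}
|g_j^{(k)}(y)|\leq C_k2^{j(k-p')}(2^{-j}+|y-x|)^{\beta}\qquad(k\geq0).
\end{equation*}
Let $T_j$ be the Taylor polynomial of $g_j$ at $x$ of degree $q=\lfloor p'+\beta\rfloor$. Its $k$th coefficient is $O(2^{j(k-p'-\beta)})$, so $\sum T_j$ converges to a polynomial. Let $r=|y-x|\leq1$. If $2^{-j}\geq r$, then $|g_j(y)-T_j(y)|\leq Cr^{q+1}2^{j(q+1-p'-\beta)}$. If $2^{-j}<r$, then
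\begin{equation*}
|g_j(y)|+|T_j(y)|\leq C2^{-jp'}r^{\beta}+C\sum_{k\leq q}r^k2^{j(k-p'-\beta)}.
\end{equation*}
These bounds sum to $O(r^{p'+\beta})$, and letting $p'\uparrow p$ proves (\ref{frac}). By Lemma \ref{psi} we may take $g=\Psi$ and $\beta=\max(0,h-\varepsilon)$. Thus
\begin{equation}
\alpha(\gamma_p\ast\Psi,x)\geq p+h\qquad(p\geq0),  \label{lower}
\end{equation}
and in particular $\alpha(F_t,x)\geq\ell t+h$.\smallskip

\emph{Step 2: extra regularity would force a positive measure to be spread out.} Suppose that $\alpha(F_t,x)>\ell t+h$. As $F_t$ is bounded, there are $\alpha>\ell t+h$ and a polynomial $\Pi$ of degree at most $\alpha$ such that
\begin{equation}
|F_t(u)-\Pi(u)|\leq C|u-x|^{\alpha}\qquad\text{for all real }u.  \label{hyp}
\end{equation}
Choose $0<\kappa<1$ so small that
\begin{equation*}
(1+\ell t)\kappa\leq\alpha-\ell t-h\qquad\text{and}\qquad(1+\kappa)(1+\ell/2)\leq1+3\ell/4.
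\end{equation*}
Fix $0<\varepsilon<\kappa$, and take $b$ and $K$ from Lemma \ref{dom} with $A=2$. For small $r$ define
\begin{equation*}
\zeta=r^{1+\kappa},\qquad P=r^{-1/(1+\ell/2)},\qquad\sigma=E_K(t\nu_P).
\end{equation*}
The measure $\sigma$ is positive, and Lemma \ref{dom} gives
\begin{equation}
\int W_r(u-x)\sigma(du)\leq Cr^{h-\varepsilon}.  \label{coarse}
\end{equation}
By (\ref{trunc}) and Lemma \ref{fourier}(iii),
\begin{equation}
\hat\sigma(\xi)=D_{\pm}|\xi|^{\ell t}\hat\mu_t(\xi)+O(r^2)\qquad\text{for }1/r\leq|\xi|\leq1/\zeta.  \label{band}
\end{equation}
We claim that
\begin{equation}
\sigma(B(y,\zeta))\leq Cr^{h+\kappa-\varepsilon}\qquad\text{for all }y\in B(x,r).  \label{fine}
\end{equation}

To see this we test against functions with vanishing moments, as in the wavelet criterion for pointwise regularity (Jaffard, 1991). Fix an even Schwartz function $\varphi\geq0$ such that $\varphi\geq1$ on $[-1,1]$ and $\hat\varphi$ is supported in $[-1,1]$. Since $\sigma$ is positive,
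\begin{equation*}
\sigma(B(y,\zeta))\leq\int\varphi\Big(\frac{u-y}{\zeta}\Big)\sigma(du)=\frac1{2\pi}\int\zeta\hat\varphi(\zeta\xi)e^{-i\xi y}\hat\sigma(\xi)d\xi.
\end{equation*}
Let $r_j=2^{-j}r$, and define $j_0$ by $\zeta/2<r_{j_0}\leq\zeta$. We split the last integral by means of
\begin{equation*}
1=\omega(r|\xi|)+\sum_{j=1}^{j_0}v(r_j|\xi|)\qquad(|\xi|\leq1/\zeta).
\end{equation*}
The first piece is $\int\psi_0(u-y)\sigma(du)$, where
\begin{equation*}
\psi_0(u)=\frac1{2\pi}\int\zeta\hat\varphi(\zeta\xi)\omega(r|\xi|)e^{i\xi u}d\xi=O\Big(\frac{\zeta}{r}W_r(u)\Big).
\end{equation*}
By (\ref{coarse}), this piece is $O(r^{h+\kappa-\varepsilon})$. The other pieces involve only the frequencies in (\ref{band}). Their sum is therefore $\sum_{j=1}^{j_0}\int\psi_j(u-y)\mu_t(du)+O(r^2)$, where
\begin{equation*}
\psi_j(u)=\frac1{2\pi}\int D_{\pm}|\xi|^{\ell t}\,\zeta\hat\varphi(\zeta\xi)\,v(r_j|\xi|)e^{i\xi u}d\xi.
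\end{equation*}
The integrand is smooth and vanishes near $\xi=0$, so all the moments of $\psi_j'$ vanish. Since $\zeta/r_j\leq2$, rescaling and integrating by parts give, for every $M$,
\begin{equation*}
|\psi_j'(u)|\leq C_M\,\zeta r_j^{-\ell t-2}(1+|u|/r_j)^{-M}.
\end{equation*}
Using (\ref{hyp}), $|u-x|\leq|u-y|+r$ and $r_j\leq r$, we obtain
\begin{equation*}
\Big|\int\psi_j(u-y)\mu_t(du)\Big|=\Big|\int\psi_j'(u-y)(F_t(u)-\Pi(u))du\Big|\leq C\zeta r_j^{-\ell t-1}r^{\alpha}.
\end{equation*}
The sum of these bounds over $j$ is at most $C\zeta^{-\ell t}r^{\alpha}\leq Cr^{h+\kappa}$, by the choice of $\kappa$. This proves (\ref{fine}).\smallskip

\emph{Step 3: the contradiction.} Suppose first that $h=1$. Then $x\notin S$, and we take $r=R(n_k)$ and $y=x_k$ from its greedy expansion. As $1+a=a(1+\ell)$, we have $P\asymp n_k^{a(1+\ell)/(1+\ell/2)}$. For large $k$ it follows that $P\geq2n_k^a$, and also $k\leq K$ by Lemma \ref{greedy}(ii). The same lemma then gives
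\begin{equation*}
\sigma(\{x_k\})\geq\frac{t^k}{k!\,n_1\cdots n_k}\geq r^{1+o(1)}.
\end{equation*}
This contradicts (\ref{fine}), because $\varepsilon<\kappa$.

Suppose now that $h<1$. Cover $B(x,r)$ by the intervals $B(x+j\zeta,\zeta)$, $|j|\leq r/\zeta$, and apply (\ref{fine}) to each. Outside $B(x,r)$ we have $W_{\zeta}(u-x)=r^{\kappa}W_r(u-x)$, and we apply (\ref{coarse}). This gives
\begin{equation}
\int W_{\zeta}(u-x)\sigma(du)\leq C\log(1/r)\,r^{h+\kappa-\varepsilon}.  \label{fine2}
\end{equation}

We transfer this bound to $\mu_s$. The measure $u(\nu-\nu_P)(du)$ is carried by the points $n^{-a}$ with $n>(P/2)^{\ell}$. Its mass at such a point is at most $n^{-1-a}$. This is comparable to the gap $n^{-a}-(n+1)^{-a}$ and is $O(P^{-1-\ell})=O(\zeta)$. The measure therefore gives mass $O(\zeta)$ to every interval of length $2\zeta$. The same then holds for
\begin{equation*}
u\,\mu_s^P(du)=s\,[u(\nu-\nu_P)(du)]\ast\mu_s^P,
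\end{equation*}
where the identity follows by differentiating the Laplace transform. Hence $\mu_s^P(B(y,\zeta))\leq CW_{\zeta}(y)$ for all $y$.

Next, $\|\nu_P\|/K$ stays bounded as $r\rightarrow0$. By (\ref{trunc}), there is $s_0\in(0,t)$, independent of $r$, such that $\exp(s\nu_P)-E_K(s\nu_P)$ has mass $O(r^2)$ for $s\leq s_0$. For such $s$ we also have $E_K(s\nu_P)\leq\sigma$. From (\ref{factor}) and (\ref{fine2}) we get, for all small $r$,
\begin{equation*}
\mu_s(B(x,\zeta))\leq C\int W_{\zeta}(u-x)\sigma(du)+Cr^2\leq C\log(1/r)\,r^{h+\kappa-\varepsilon}.
\end{equation*}
Thus $d_s(x)\geq(h+\kappa-\varepsilon)/(1+\kappa)$ for all $s\leq s_0$. Letting $s\rightarrow0$ gives $\kappa(1-h)\leq\varepsilon$, which is false if $\varepsilon$ was chosen small enough. We conclude that $\alpha(F_t,x)=\ell t+h$.\smallskip

\emph{Step 4: densities, tilts and part (b).} If $\ell t\geq1$, then $F_t=\gamma_1\ast(c_t\gamma_{\ell t-1}\ast\Psi)$. So $F_t$ has the bounded right-continuous density
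\begin{equation*}
f_t=c_t\gamma_{\ell t-1}\ast\Psi-F_t.
\end{equation*}
By (\ref{lower}), $\alpha(f_t,x)\geq\ell t-1+h$. Equality holds because $\alpha(F_t,x)\geq\alpha(f_t,x)+1$.

For general $\theta$, an integration by parts gives
\begin{equation*}
L(\theta)^tF_{\theta,t}(y)=e^{-\theta y}F_t(y)+\theta\int_0^ye^{-\theta u}F_t(u)du.
\end{equation*}
Hence $\alpha(F_{\theta,t},x)\geq\alpha(F_t,x)$, and tilting back by $-\theta$ gives the reverse inequality. The density is only multiplied by a smooth positive function. This completes (a).

For $0<\beta<1$, the continuous monotone function $F_t$ is approximated at $x$ by a polynomial to order $\beta$ if and only if $\mu_t(B(x,r))=O(r^{\beta})$. So $\min(d_t(x),1)=\min(\alpha(F_t,x),1)$. Together with (a) and the bound $d_t\leq1+\ell t$, this proves (b).\smallskip

\emph{Step 5: the level sets of $h$.} Lemma \ref{greedy} gives $0\leq h\leq1$, and $h=0$ on $S$. Let $\beta>0$. If $h(x)<\beta$, then $d_{1/j}(x)\leq\beta-1/j$ for some integer $j$. By (\ref{frost}),
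\begin{equation}
\mathcal{H}^{\beta}(\{h<\beta\})=0\qquad\text{for every }\beta>0.  \label{null}
\end{equation}
It follows that $h=1$ almost everywhere and that $\dim\{h\leq\beta\}\leq\beta$ for all $\beta\geq0$. Since $S$ is dense, the case $\beta=0$ is settled.

Let $0<\beta\leq1$, and assume, as we may, that $U$ is bounded. Consider all the pairs $(y,n)=(x_k,n_k)$ with $n_k\geq2$ that occur in the greedy expansions of the points of $U\setminus S$. For each $n$ there are finitely many such $y$, so the pairs can be enumerated with $R(n)\rightarrow0$. Every point of $U\setminus S$ lies in infinitely many of the intervals $B(y,R(n))$. By the mass transference principle, the set $Z$ of points of $U$ lying in infinitely many $B(y,R(n)^{1/\beta})$ satisfies $\mathcal{H}^{\beta}(Z)>0$. For $x\in Z$, along the corresponding radii $r=R(n)^{1/\beta}$, parts (i) and (ii) of Lemma \ref{greedy} give
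\begin{equation*}
\mu_s(B(x,2r))\geq\mu_s([y,y+r])\geq r^{\ell s+\beta+o(1)}.
\end{equation*}
Hence $h\leq\beta$ on $Z$. By (\ref{null}), the set $\{x\in U:h(x)=\beta\}$ has positive $\mathcal{H}^{\beta}$ measure. Its dimension is therefore $\beta$, and the last statement of (c) follows from (a).
\end{proof}

\begin{remark}
The upper bound in (a) is not a formal consequence of Lemma \ref{psi}. First, $\Psi$ itself changes with $t$. Second, at an oscillating singularity such as that of $|y|^{\beta}\sin(1/y)$, one integration raises the exponent by more than one. Proposition \ref{main} shows that, for $\ell t\geq1$, the density has no point of this kind in $[0,\infty)$.
\end{remark}

\section{Examples}

\begin{example}
Take $\ell=1$, which is Example 2 of Bar-Lev and Letac (2010). Then $S$ is the set of nonnegative rationals. The generating law $\mu_1$ has a density whose H\"{o}lder exponent at $x$ is exactly $h(x)$. This exponent is $0$ at the rationals, is $1$ almost everywhere, and equals $\beta\in(0,1)$ on a dense set of dimension $\beta$. The exponents of this one density determine those of every member of the EDM. For instance, the density of $\mu_1\ast\mu_1$ has exponent $1+h(x)$. It is differentiable outside a set of dimension zero, although its exponent never exceeds $2$ on $[0,\infty)$.
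\end{example}

\begin{example}
Let $\ell t<1$, which is the range relevant to the Pareto approximation. By parts (b) and (c) of Proposition \ref{main},
\begin{equation*}
\dim\Big\{x\geq0:\liminf_{r\rightarrow0}\frac{\log\Pr(|Y_t-x|\leq r)}{\log r}=\alpha\Big\}=\alpha-\ell t\qquad(\ell t\leq\alpha<1),
\end{equation*}
and the lower limit is never smaller than its value $\ell t$ at the origin. As $\alpha\uparrow1$ the dimension tends to $1-\ell t$. A given point $x$ has lower local dimension less than $1$ exactly for $t<(1-h(x))/\ell$.
\end{example}

\begin{example}
Let $\ell=1$ and $x=\sum_{j\geq1}1/n_j$, with $n_j=2^{q^j}$ for an integer $q\geq3$. Apply Lemma \ref{greedy}(i) to the $k$th partial sum, with $r=2/n_{k+1}$. Since $n_1\cdots n_k\leq n_{k+1}^{1/(q-1)}$, we get $h(x)\leq1/(q-1)$. The same computation with $n_j=10^{j!}$ gives $h(x)=0$. Thus at Liouville's number $\sum10^{-j!}$ every $F_{\theta,t}$ has the same exponent $t$ as at the origin.
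\end{example}

The last example bounds $h$ from above by means of a single sequence of Egyptian fractions. A lower bound at a prescribed irrational point requires control of all the Egyptian fractions near it, and Proposition \ref{main} does not provide one. For instance, we do not know whether $h(\sqrt2)=1$ when $\ell=1$.

\end{document}
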